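# Scalability of Graph Neural Networks on Random Geometric Graphs via Window Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Graph Neural Network (GNN) trained on a small wireless network can be run unchanged on a large one. Garcia Camargo, Wang and Ribeiro bound the resulting output gap on Random Geometric Graphs (RGGs) by passing through two grid graphs and perturbing eigenspaces. We give a direct argument, made of one telescoping identity and one scalar inequality. It bounds the gap by the weight of the edges that leave the small network, and uses closeness to a grid only on the all-ones vector. Their theorem follows as printed, but its printed hypotheses admit only constant filters. We therefore treat nonconstant filters as well. For these we recover their inequality with the same constants under explicit conditions, and improve the dependence on the closeness parameter from linear to quadratic. Two counterexamples show that the inequality is false for nonconstant filters without further conditions.

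## I. Introduction

The coefficients of a GNN do not depend on the number of nodes. A wireless resource allocation policy can therefore be learned on a small network and deployed on a larger one. A scalability theorem says how much its decisions change when this is done.

Such theorems are known for dense graphs drawn from a graphon [2] and for sparse graphs obtained from limit operators [3]. Roddenberry et al. [4] compare graph filters through the distribution of local neighborhoods. Owerko et al. [5] bound the loss of a convolutional network trained on a window of a stationary signal. For GNNs run on the parts of a partitioned graph, Xue et al. [6] bound the maximum-norm error by the change in the adjacency matrix.

The closest work is that of Garcia Camargo, Wang and Ribeiro [1], who treat RGGs that are close to a Deterministic Grid Graph (DGG); see also [7]. Their main result is [1, Theorem 3]. Its proof, the only one we know, has three parts. A boundary count compares two grids. A Davis–Kahan argument compares each grid with an RGG. Stationarity is then invoked to restrict an estimate on the large graph to a window.

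We compare the two RGGs directly. Their outputs differ only because some edges leave the window, and Theorem 1 bounds the gap by the weight of those edges. A window that resembles a grid keeps almost all of its weight inside, which gives Theorem 2. The argument needs no eigenspace perturbation and no stationarity, and it never runs the GNN on a grid.

Theorem 3 deduces the inequality of [1]. It covers the printed statement in full. That statement is degenerate (Section II-B), so the substance lies in the cases with nonconstant filters. Section IV treats conflict graphs, and Section V shows why an unconditional version for nonconstant filters cannot be proved.

Three ingredients are borrowed, and are reproved in the form we need. Charging an error to the edges that leave a set is the escaping-mass argument of Spielman and Teng [8, Proposition 2.5]. The constant $\sum_k k|h_k|$ is the usual stability constant of a polynomial filter; see Kenlay, Thanou and Dong [9]. Propagating errors layer by layer is standard [10], [1].

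## II. Scalability of Policies Parameterized by Graph Neural Networks

We identify a graph with its adjacency matrix, which is symmetric and has nonnegative entries. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Absolute values and inequalities of vectors are entrywise.

### A. Graph Neural Networks and the Scalability Gap

A GNN with $L$ layers and filters of order $K$ acts on a graph $S_n$ and a signal $x_n=x_n^{(0)}\in\mathbb R^n$ by

$$
x_n^{(l)}=\gamma\big(h_l(S_n)\,x_n^{(l-1)}\big),\qquad h_l(\lambda)=\sum_{k=0}^K h_{l,k}\lambda^k, \tag{1}
$$

where $\gamma$ is applied entrywise.

A *window* is a set $W$ of $m<n$ nodes. Let $P$ be the $m\times n$ matrix that restricts a signal to $W$. Running the same GNN on $S_m=PS_nP^\top$ and $x_m=Px_n$ produces features $x_m^{(l)}$. The *scalability gap* is

$$
\Delta=\frac1m\big\|Px_n^{(L)}-x_m^{(L)}\big\|^2. \tag{2}
$$

The filters enter our bounds through

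$$
H=\max_l\sum_k|h_{l,k}|,\qquad \Lambda=\max_l\sum_k k\,|h_{l,k}|\le KH. \tag{3}
$$

### B. The Scalability Bound for Random Geometric Graphs

**Definition 1 (DGG and RGG).** The DGG $G_n$ has node set $\{1,\dots,\sqrt n\}^2$ and joins nearest neighbors with weight $1/4$. The RGG $R_n$ is obtained by displacing these nodes with i.i.d. Gaussian noise, joining pairs within distance $r$, weighting each edge by its length, and normalizing the matrix.

Theorem 3 of [1] assumes that the window is a square block of the grid, and that $R_n$ and $R_m$ are within $\varepsilon$ of $G_n$ and $G_m$ in norm. It also assumes that $x_nx_n^\top$ commutes with $G_n$ (stationarity), that $\gamma$ satisfies Assumption 2 below, and that

$$
|h_l(a)-h_l(b)|\le \frac{2C\,|a-b|}{a+b}\qquad\text{for all } a,b>0. \tag{4}
$$

With $x_{\max}=\|x_m\|_\infty$, its conclusion for $S_n=R_n$ is

$$
\Delta\le\Big[24L^2\varepsilon C+\frac{3H^2}{m}\big(2\sqrt m\,LK+L^2K^2\big)\Big]x_{\max}^2. \tag{5}
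$$

The right side of (4) never exceeds $2C$, and a polynomial that is bounded on $(0,\infty)$ is constant. The printed hypotheses therefore exclude every filter that uses the graph.

The proof in [1] works with different properties. It uses a frequency response bounded by one, treats $C$ as an ordinary Lipschitz constant on the spectrum, and bounds hidden features by $x_{\max}$. Accordingly, in what we call the *working reading* of the theorem, $x_{\max}$ bounds the input of every layer on both graphs, and (4) is replaced by

$$
|h_l|\le1\quad\text{and}\quad|h_l'|\le C\qquad\text{on }[-1,1]. \tag{6}
$$

This implies (4) for $a,b\in(0,1]$. We address both readings.

## III. Scalability of Graph Neural Networks on Random Geometric Graphs

### A. Scalability on an Arbitrary Window

**Assumption 1 (Normalized graph).** Every row sum of $S_n$ is at most $1$.

This holds when the adjacency matrix is divided by its largest weighted degree. The paper [1] does not specify a normalization and uses only $\|S_n\|\le1$, which is not enough (Example 1). Theorem 3(c) handles other normalizations of sparse graphs.

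**Assumption 2 (Normalized Lipschitz nonlinearity).** $\gamma(0)=0$ and $|\gamma(a)-\gamma(b)|\le|a-b|$ for all $a,b$.

**Assumption 3 (No amplification).** For $1\le l\le L$, we have $\|h_l(S_m)\|\le1$, and the entries of $x_n^{(l-1)}$ and $x_m^{(l-1)}$ are at most $x_{\max}$ in absolute value.

Assumption 3 is part of the working reading. If $H\le1$, it follows from Assumptions 1 and 2 with $x_{\max}=\|x_n\|_\infty$.

**Definition 2 (Leakage).** The leakage of a node $i\in W$ is $q_i=\sum_{j\notin W}[S_n]_{ij}$.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that $q\le u+v$ with $u,v\ge0$. Then*

$$
\sqrt{m\Delta}\le\Big(L\Lambda\|u\|+2\sqrt{LH\Lambda\|v\|_1}\Big)x_{\max}. \tag{7}
$$

*Proof.* See Supplementary Material A. ∎

Theorem 1 involves no geometry. The vector $v$ is meant for leakage concentrated on a few nodes, such as a perimeter. The vector $u$ is meant for small leakage spread over the whole window.

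### B. Scalability on RGGs Close to a Grid

From now on $S_n=R_n$.

**Assumption 4 (Closeness).** The window is a $\sqrt m\times\sqrt m$ block of the grid, and $\|R_m-G_m\|\le\varepsilon$.

**Theorem 2.** *Under Assumptions 1–4,*

$$
\Delta\le\min\Big\{4LH\Lambda\Big(\varepsilon+\frac1{\sqrt m}\Big),\ \ 3L^2\Lambda^2\varepsilon^2+\frac{6LH\Lambda}{\sqrt m}\Big\}\,x_{\max}^2. \tag{8}
$$

*Proof.* See Supplementary Material B. ∎

The bound holds for every filter order and every $\varepsilon$. Only the small graph has to be close to a grid. Comparing (8) with (5) gives the main result.

**Theorem 3.** *Inequality (5) holds for all $n>m$ in each of the following cases.*

*(a) The hypotheses of [1, Theorem 3] hold as printed.*

*(b) Assumptions 1–4 hold and*

$$
C\ge\min\Big\{\frac{H\Lambda}{6L},\ \frac{\Lambda^2\varepsilon}{8}\Big\}. \tag{9}
$$

*Under (6), condition (9) holds for every $\varepsilon$ if $K\le2$ or if the coefficients are nonnegative. For arbitrary filters it holds whenever $\Lambda^2\varepsilon\le8C$.*

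*(c) Assumptions 2–4 hold with any normalization of $R_n$, each node has at most $d$ neighbors, $\|R_n-G_n\|\le\varepsilon$, and $\varepsilon$ is small enough that*

$$
(1+\sqrt d\,\varepsilon)^{2K}\le\tfrac65\qquad\text{and}\qquad(1+\sqrt d)^2\Lambda^2\varepsilon\le4C.
$$

*Proof.* See Supplementary Material C. ∎

Thus, in the working reading, (5) holds for every GNN on every bounded-degree RGG that is close enough to the grid. The required closeness does not depend on $m$ or $n$.

**Remark 1.** The experiments in [1] use filters of order $K=1$. For these, (6) says exactly that $H\le1$ and $\Lambda\le C$. Assumption 3 is then automatic, and (8) gives $\Delta\le4LC(\varepsilon+m^{-1/2})\|x_n\|_\infty^2$.

### C. Scalability on Average over the Noise

The first term of (5) does not decay with $m$. On average over the node positions, no such term is needed.

**Theorem 4.** *Fix the GNN and a square block $W$. Let Assumptions 1–3 hold almost surely, with a deterministic $x_{\max}$. Then*

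$$
\mathbb E\,\Delta\le\frac{4\kappa LH\Lambda}{\sqrt m}\,x_{\max}^2,\qquad \kappa=\sum_{p\in\mathbb Z^2}\|p\|_1\,\Pr\big(\|p+\xi-\xi'\|\le r\big)<\infty,
$$

*where $\xi$ and $\xi'$ are independent copies of the positional noise.*

*Proof.* See Supplementary Material D. ∎

The expected gap therefore vanishes as the training graph grows, at any fixed noise level and uniformly in $n$.

## IV. Scalability of Graph Neural Networks on Conflict Graphs

The conflict graph of a network has one node for each link, and joins links that share an endpoint. Let $\hat G_c$ be the conflict graph of a square grid with $c$ links, with edge weights $1/6$.

**Theorem 5.** *Let Assumptions 1–3 hold for a conflict graph and a window $\hat R_c$ of it. Suppose that $\hat R_c$ has the same node set as $\hat G_c$ and that $\|\hat R_c-\hat G_c\|\le\varepsilon$. Then (8) holds with $\sqrt{2/c}$ in place of $1/\sqrt m$.*

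*Proof.* See Supplementary Material D. ∎

Under (9), this implies the bound of [1, Theorem 6] in the case where no zero-padding is needed.

## V. Relevance of the Assumptions

The following examples satisfy every hypothesis of the working reading, including stationarity, and violate (5). Both have $L=1$, $\gamma(a)=a$, $r=6/5$ and $x_{\max}\le1$. Both use $\varepsilon=2$, which is valid for any two matrices of norm at most one.

**Example 1 (Spectral normalization is not enough).** Place the $m$ window nodes at one point, and the other nodes at a second point at distance $1$. Then $R_m=0$ and $R_n$ is complete bipartite. Normalizing to $\|R_n\|=1$ gives edge weights $1/\sqrt{m(n-m)}$. Take $h(\lambda)=\eta\lambda$ with $\eta=\sqrt{m/(n-m)}$, so that $C=H=\eta$. Take

$$
x_n(i,j)=\sin\frac{\pi i}{\sqrt n+1}\,\sin\frac{\pi j}{\sqrt n+1},
$$

which is an eigenvector of $G_n$ and hence stationary.

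The small network outputs $0$. At each window node, the large network outputs the average of $x_n$ outside $W$. For fixed $m$ and $n\to\infty$, this average tends to $4/\pi^2$. Hence $\Delta\to16/\pi^4$, while the right side of (5) tends to $0$. ∎

**Example 2 (Condition (9) cannot be dropped).** For every large $t$ there is a filter satisfying (6) with $C=t$ that has the following property. For every square $m$, some RGG satisfying Assumption 1 and some stationary signal give $\Delta\ge t^{4/3}/81$. The construction is in Supplementary Material E. As $m\to\infty$, the right side of (5) tends to $48t$, which is smaller for large $t$. ∎

Both violations survive small changes of the node positions, so they have positive probability under Gaussian noise. They are atypical configurations and do not conflict with Theorem 4.

## VI. Conclusions

The scalability gap of a GNN is controlled by the leakage of the window. This gives the bound of [1] without spectral perturbation theory, and the same estimate applies to conflict graphs and to averages over node positions.

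For nonconstant filters, (5) is false in general. We proved it under the conditions of Theorem 3, which we do not claim are the weakest possible. It would be useful to find the sharp threshold on $\varepsilon$ for high-order filters, and to remove the bound on hidden features when $H>1$.

## Appendix: Supplementary Material

Parts A–C are the complete proof of the main result and use no cited theorem.

### A. Scalability on an Arbitrary Window

*Proof of Theorem 1.* **One filter.** The matrix $B=PS_n-S_mP$ consists of the rows of $S_n$ indexed by $W$, with the columns in $W$ set to zero. So $B$ is nonnegative and $B\mathbf 1=q$. Telescoping gives

$$
PS_n^k-S_m^kP=\sum_{j=0}^{k-1}S_m^{\,j}\,B\,S_n^{\,k-1-j}.
$$

Fix a layer $l$ and put $z=x_n^{(l-1)}$. By Assumptions 1 and 3, $|S_n^{\,i}z|\le x_{\max}\mathbf 1$ for every $i\ge0$. Therefore

$$
\big|Ph_l(S_n)z-h_l(S_m)Pz\big|\le x_{\max}Mq,\qquad M=\sum_{k}|h_{l,k}|\sum_{j=0}^{k-1}S_m^{\,j}. \tag{10}
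$$

The matrix $M$ is symmetric and nonnegative, with row sums at most $\Lambda$. Hence $\|Mu\|\le\Lambda\|u\|$ and $\|Mv\|_1\le\Lambda\|v\|_1$.

**All layers.** Let $e_l=Px_n^{(l)}-x_m^{(l)}$, so that $e_0=0$. By Assumption 2,

$$
|e_l|\le\big|Ph_l(S_n)z-h_l(S_m)x_m^{(l-1)}\big|.
$$

Both filter outputs are bounded entrywise by $Hx_{\max}$. Together with (10), this gives

$$
|e_l|\le2Hx_{\max}\mathbf 1\qquad\text{and}\qquad |e_l|\le\big(|h_l(S_m)e_{l-1}|+x_{\max}Mu\big)+x_{\max}Mv.
$$

If $0\le t\le a+b$, then $t^2-a^2\le2t(t-a)\le2tb$. Apply this to each entry of the second bound, with $a$ the term in parentheses, and use the first bound for the factor $t$ in $2tb$. Summing over $W$ and using $\|h_l(S_m)\|\le1$, we obtain

$$
\|e_l\|^2\le(\|e_{l-1}\|+\alpha)^2+\beta,\qquad \alpha=\Lambda\|u\|x_{\max},\quad \beta=4H\Lambda\|v\|_1x_{\max}^2.
$$

Since $\big(l\alpha+\sqrt{(l-1)\beta}\big)^2+\beta\le\big(l\alpha+\sqrt{l\beta}\big)^2$, induction gives $\|e_l\|\le l\alpha+\sqrt{l\beta}$. For $l=L$ this is (7). ∎

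### B. Scalability on RGGs Close to a Grid

*Proof of Theorem 2.* By Assumption 1,

$$
q\le\mathbf 1-R_m\mathbf 1\le u+v,\qquad u=|(G_m-R_m)\mathbf 1|,\quad v=\mathbf 1-G_m\mathbf 1\ge0.
$$

Closeness gives $\|u\|\le\varepsilon\sqrt m$, and so $\|u\|_1\le\varepsilon m$. Each of the four sides of the grid lacks $\sqrt m$ edges of weight $1/4$, so $\|v\|_1=\sqrt m$.

Theorem 1 with the pair $(0,u+v)$ gives the first bound in (8). With the pair $(u,v)$ it gives

$$
\sqrt\Delta\le\Big(L\Lambda\varepsilon+2\sqrt{LH\Lambda/\sqrt m}\Big)x_{\max}. \tag{11}
$$

The second bound in (8) follows from $(a+b)^2\le3a^2+\frac32b^2$. ∎

### C. Recovering the Constants of [1]

*Proof of Theorem 3.* **(a)** By Section II-B, every $h_l$ is constant. The GNN then acts on each node separately, so $\Delta=0$.

For the other cases, $\Lambda\le KH$ shows that the bracket in (5) is at least

$$
24L^2\varepsilon C+6LH\Lambda/\sqrt m. \tag{12}
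$$

**(b)** The first entry of the minimum in (8) is at most (12) if $H\Lambda\le6LC$. The second is at most (12) if $\Lambda^2\varepsilon\le8C$.

Now assume (6). If the coefficients are nonnegative, then $H=\max_lh_l(1)\le1$ and $\Lambda=\max_lh_l'(1)\le C$. If $K\le2$, then $\Lambda=\max_{l,\pm}|h_l'(\pm1)|\le C$. In that case also $H\le3$, because $|h_{l,0}|\le1$ and

$$
|h_{l,1}|+|h_{l,2}|=\max_\pm|h_l(\pm1)-h_l(0)|\le2.
$$

In both situations $H\Lambda\le3C$, so (9) holds.

**(c)** Each row of $R_n-G_n$ has norm at most $\varepsilon$. By Cauchy–Schwarz over the neighbors of a node, the row sums of $R_n$ are at most $s=1+\sqrt d\,\varepsilon$.

The GNN is unchanged if we replace $R_n$ by $R_n/s$ and $h_l(\lambda)$ by $h_l(s\lambda)$. Assumption 1 then holds, $H$ and $\Lambda$ grow by a factor of at most $s^K$, and $\|R_m/s-G_m\|\le(1+\sqrt d)\varepsilon$. From (11) and $(a+b)^2\le5a^2+\frac54b^2$,

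$$
\Delta\le5s^{2K}\Big((1+\sqrt d)^2L^2\Lambda^2\varepsilon^2+LH\Lambda/\sqrt m\Big)x_{\max}^2.
$$

Under the two conditions on $\varepsilon$, the factor multiplying $x_{\max}^2$ is at most (12). ∎

### D. Gaussian Noise and Conflict Graphs

*Proof of Theorem 4.* Theorem 1 with the pair $(0,q)$ gives $\Delta\le4LH\Lambda\|q\|_1x_{\max}^2/m$. All weights are at most $1$, so $\|q\|_1$ is at most the number of edges leaving $W$. For each offset $p\in\mathbb Z^2$, at most $\|p\|_1\sqrt m$ sites $i\in W$ have $i+p\notin W$. Each such pair is an edge with probability at most $\Pr(\|p+\xi-\xi'\|\le r)$. Hence $\mathbb E\|q\|_1\le\kappa\sqrt m$. Gaussian tails make $\kappa$ finite. ∎

*Proof of Theorem 5.* Repeat Part B with $v=\mathbf 1-\hat G_c\mathbf 1\ge0$. A grid of side $a\ge2$ has $c=2a(a-1)$ links. A grid node of degree $k$ contributes $k(k-1)$ to the degree sum of the conflict graph, so this sum is $12(a-2)^2+24(a-2)+8$. Dividing by $6$ and subtracting from $c$ gives $\|v\|_1=2a-\frac43\le\sqrt{2c}$. ∎

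### E. Construction for Example 2

**The filter.** Let $A$ be the nearest-neighbor averaging operator on $\mathbb Z^2$. For an entire function $f$, put $N(f)=\sum_p|[f(A)]_{0p}|$. This is a seminorm with $N(\lambda^k)=1$, so Taylor series of entire functions converge in it.

The Fourier symbol of $A$ is $(\cos\theta_1+\cos\theta_2)/2$. By the expansion $e^{it\cos\theta}=\sum_{k\in\mathbb Z} i^kJ_k(t)e^{ik\theta}$, the entry $[e^{2itA}]_{0p}$ has modulus $|J_{|p_1|}(t)J_{|p_2|}(t)|$. Landau [11] shows that the Bessel functions satisfy $|J_\nu(t)|\le0.7858\,t^{-1/3}$ for $\nu\ge0$ and $t>0$. These entries are therefore at most $t^{-2/3}$ in modulus. Their squared moduli sum to $1$, so $N(e^{2it\lambda})\ge t^{2/3}$.

It follows that one of $\frac14\sin(2t\lambda)$ and $\frac14(\cos(2t\lambda)-1)$ has $N\ge(t^{2/3}-1)/8$. For large $t$, a Taylor polynomial $h$ of this function, of sufficiently high degree $K$, satisfies (6) with $C=t$, together with

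$$
h(0)=0,\qquad N(h)\ge2+t^{2/3}/9.
$$

**The graph and the signal.** Take $\sqrt n$ odd and large, and set $x_n(i,j)=\sin(\pi i/2)\sin(\pi j/2)$. This signal lies in the kernel of $G_n$, so it is stationary. Its entries are $0$ and $\pm1$, and each sign occurs on about $n/8$ nodes.

Place the window nodes at the origin. At every other point $p\in\{-K,\dots,K\}^2$, place $m$ nodes whose signal is the sign of $[h(A)]_{0p}$, using $+1$ when this entry is zero. Isolate the remaining nodes far away. Divide the weights by the largest row sum, which is $4m$.

Then $R_m=0$, so the small network outputs $0$. Walks of length at most $K$ from the origin stay in the square, and $h(0)=0$. The large network therefore outputs $\sum_p[h(A)]_{0p}\,\bar x_p$ at each window node, where $\bar x_p$ is the mean signal at $p$. Since $|[h(A)]_{00}|\le1$, this output is at least $N(h)-2$. Hence $\Delta\ge t^{4/3}/81$. ∎
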